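# Online learning with graph-structured feedback against adversaries with variable memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax policy regret, up to logarithmic factors, when the loss in round $t$ may depend on the previous $m_t\ge1$ actions. The lengths $m_t$ are arbitrary, and each is disclosed only after its round. For every observable feedback graph on $K\le T$ actions and every multiset of lengths, the rate is
$$\min_{S\subseteq[T]}\Big\{|S|+K^{1/3}\Big(\sum_{t\notin S}\sqrt{m_t}\Big)^{2/3}\Big\}.$$
Memory thus enters through its half moment. In particular, regret $\widetilde O(T^{2/3})$ is attainable against heavy-tailed memories for which mini-batching suffers $\widetilde\Omega(T^{3/4})$. The upper bound comes from a simple variant of Exp3 whose batch lengths follow the excursions of a random walk. For fixed $K$, the rate is also optimal for i.i.d. lengths, even when they are announced in advance. If such lengths are never disclosed, the first moment replaces the half moment.

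## 1 Introduction

In a $T$-round online learning game, a player repeatedly selects one of $K$ actions and pays a loss set by an adversary. A directed *feedback graph* [1] specifies which losses each action reveals. Bandit feedback and full information are the two most familiar cases. When the losses do not react to the player, the minimax regret is $\widetilde\Theta(T^{1/2})$, $\widetilde\Theta(T^{2/3})$, or $\Theta(T)$, according to whether the graph is strongly observable, weakly observable, or unobservable [2].

When the losses do react, performance is measured by *policy regret* [3, 4, 5]. The usual assumption is that every loss depends on at most the last $m$ earlier actions. The usual algorithm is mini-batching, which holds each action for a fixed number of rounds [4]. It gives regret $\widetilde O((Km)^{1/3}T^{2/3})$ under bandit feedback, and the lower bound of Dekel et al. [6] shows that this is optimal.

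Feng and Loh [7] brought feedback graphs into this model. They obtained upper bounds of $\widetilde O(T^{2/3})$ and $\widetilde O(T^{3/4})$ for strongly and weakly observable graphs, and proved that unit memory forces regret $\widetilde\Omega(T^{2/3})$ even with full information. The special case of switching costs was pursued in [8, 9] and was recently classified for all graphs by Cesa-Bianchi et al. [10].

A single bound $m$ is often a poor description of memory. Suppose the loss in round $t$ is the cost of a job that finishes then, and depends on every system configuration used during the job's lifetime $m_t$. Lifetimes may vary over many orders of magnitude, and each becomes known only when the job ends. For delayed feedback, the passage from fixed to arbitrary lengths is well understood [11, 12]. We know of no corresponding result for memory under partial feedback; Kumar et al. [13] study unbounded memory for fully observed convex losses.

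With variable lengths, mini-batching gives regret of order $(KT\sum_tm_t)^{1/3}$, and there is a natural reason to expect that this is optimal. Suppose one round in every $T^{1/4}$ has memory $T^{1/2}$ and the others have memory 1. An isolated switch then disturbs $T^{1/4}$ rounds, and bandits with switching cost $T^{1/4}$ have regret $\widetilde\Theta(T^{3/4})$. Nevertheless, the minimax regret in this example is $\widetilde\Theta(T^{2/3})$. Nearby switches disturb the same rounds, and a player can cluster its switches without learning more slowly.

Our results are as follows.

- We give an efficient strategy that knows nothing about the lengths in advance. On every observable graph, its regret is $\widetilde O\big(|S|+K^{1/3}(\sum_{t\notin S}\sqrt{m_t})^{2/3}\big)$ for all $S\subseteq[T]$.
- For every multiset of lengths, this bound is minimax optimal up to logarithms, including its dependence on $K$.
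- For fixed $K$, the bound is also optimal for i.i.d. lengths, even if the player knows them all beforehand. The proof uses a new adversary whose actions differ only in rare bursts.
- We determine the rate for i.i.d. lengths that are never disclosed. It can be polynomially larger, so no strategy that ignores the lengths can match ours.

Taking $m_t$ constant shows that no weakly observable graph forces regret $T^{3/4}$ against bounded memory, which answers a question in [7]. This special case is easy and needs only the short argument in Appendix C.3. Appendix A compares the rates.

The closest earlier idea is the *steering* principle of [10]: reacting to observations on many time scales can earn enough to pay for the variance of the loss estimates. There it relies on comparing two actions within one round. We apply the principle when only one loss is seen, and use it to pay for clustering the switches. Our reaction is a lose-shift rule, as in Robbins [14] and the Shrinking Dartboard algorithm [15]. Random walks were used in a different way to limit switching under full information in [16], and discarding a set $S$ of long rounds follows [11, 12]. Our lower bounds use the multi-scale random walk of [6] and the device from [7] of charging a loss one round late.

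Section 2 sets up the model. Sections 3 and 4 contain the upper and lower bounds, Section 5 treats random lengths, and Section 6 describes what remains open. The appendices complete all proofs.

**Notation:** We write $[n]=\{1,\dots,n\}$, $X_{1:t}=(X_1,\dots,X_t)$, and $h=\lfloor\log_2T\rfloor+1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Tildes hide factors polylogarithmic in $K$ and $T$. For $p$ a distribution on $[K]$ and $a,b\in\mathbb R^K$, $\mathrm{Cov}_p(a,b)$ is the covariance of $a(J)$ and $b(J)$ under $J\sim p$, and $\mathrm{Var}_p(a)=\mathrm{Cov}_p(a,a)$.

## 2 Background and preliminaries

### 2.1 Policy regret

Let $2\le K\le T$. Before play begins, the adversary fixes lengths $\mathbf m=(m_1,\dots,m_T)\in[T-1]^T$ and loss functions $f_t:[K]^t\to[0,1]$. The function $f_t$ may depend only on actions whose indices lie in the *window*
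$$I_t=\{t-m_t,\dots,t\}.$$
Write $\ell_t(j)=f_t(j,\dots,j)$. The policy regret of the actions $X_{1:T}$ is
$$R_T=\sum_{t=1}^Tf_t(X_{1:t})-\min_{j\in[K]}\sum_{t=1}^T\ell_t(j).$$

Our bounds are expressed through the following quantity.

**Definition 1** (Memory cost). For $k\ge1$, let
$$\Phi_k(\mathbf m)=\min_{\tau\in\mathbb N}\Big\{k\tau+\sum_{t=1}^T\min\big\{1,\sqrt{m_t/\tau}\big\}\Big\}.$$

For $k\le T$, we have
$$\Phi_k(\mathbf m)\asymp\min_{S\subseteq[T]}\Big\{|S|+k^{1/3}\Big(\sum_{t\notin S}\sqrt{m_t}\Big)^{2/3}\Big\}.\tag{1}$$
To see this, write the sum in Definition 1 as $\min_S\{|S|+\sum_{t\notin S}\sqrt{m_t/\tau}\}$ and optimize over real $\tau>0$. Rounding $\tau$ up costs at most $k$, and the right side of (1) is at least $k/2$.

### 2.2 Feedback graphs

The player knows a directed graph $G$ on $[K]$. As in [7], playing $X_t$ reveals $f_t(X_{1:t-1},j)$ for each out-neighbor $j$ of $X_t$. *Full information* means the complete graph with self-loops. A lower bound for full information holds for every graph.

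**Definition 2** (Observability). The graph $G$ is *observable* if each action $j$ has an in-neighbor. We fix one such in-neighbor and call it $o(j)$.

Unobservable graphs have linear regret even without memory [2], so we assume throughout that $G$ is observable.

**Definition 3** (Knowledge of the lengths). The lengths are *announced* if the player knows $\mathbf m$ before round 1. They are *disclosed* if it learns $m_t$ after playing round $t$, and *hidden* if it is never told.

Unless stated otherwise, the lengths are disclosed.

## 3 Upper bounds

Our algorithm uses batches of random, heavy-tailed length. Let
$$u_n=\binom{2n}{n}4^{-n}\quad(n\ge0),\qquad u_n=0\quad(n<0).$$
Let $\Lambda_0$ be half the time that a simple random walk takes to return to zero, so that $\mathbb P(\Lambda_0>n)=u_n$ for $n\geq 0$. Given $\tau\in\mathbb N$, set
$$\Lambda=\min\{\Lambda_0,2\tau\},\qquad \rho=1/\mathbb E\Lambda\asymp\tau^{-1/2}.$$

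A *tiling* is the stationary renewal partition of $\mathbb Z$ into intervals, called *batches*, with length distribution $\Lambda$. To generate it from a given round onward, draw a size-biased length for the batch containing that round, place the round uniformly within the batch, and append independent copies of $\Lambda$. For any $x$ and $l$, a batch of length $l$ starts at $x$ with probability $\rho\,\mathbb P(\Lambda=l)$. The *midpoint* of this batch is $x+\lfloor l/2\rfloor$.

In the algorithm, $c_0\le1$ is a sufficiently small absolute constant.

> **Algorithm 1: Excursion Exp3**
>
> **Input:** The graph $G$, an interval $\mathcal T$ of rounds, and a scale $\tau\in\mathbb N$.
>
> 1. Set $\lambda=c_0/(K+\ln\tau)$ and $\eta=\lambda\rho^2/\sqrt8$. Let $p$ be uniform on $[K]$.
> 2. Cut $\mathcal T$ into *epochs* using a grid of spacing $\tau$ with a uniformly random offset.
> 3. At the start of each epoch, draw a fresh tiling and set $\widehat L=0\in\mathbb R^K$.
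> 4. For each batch meeting the epoch, draw $J\sim p$. In each round $t$ common to the batch and the epoch:
>    - If $t$ is not the midpoint, play $J$.
>    - If $t$ is the midpoint, play $o(J)$ and observe $y=f_t(X_{1:t-1},J)$ and $m_t$. Call $t$ a *sample* if $I_t$ lies in the epoch and the full length of the batch exceeds $2m_t$.
>    - If $t$ is a sample, add $y/(\rho\,u_{2m_t}\,p(J))$ to $\widehat L(J)$. Then, with probability $\lambda y$, replace $J$ by a fresh draw from $p$.
> 5. At the end of each epoch, update $p(j)\propto p(j)e^{-\eta\widehat L(j)}$.

**Theorem 1.** *Whatever actions were played before $\mathcal T$, Algorithm 1 satisfies, for every $j\in[K]$,*
$$\mathbb E\sum_{t\in\mathcal T}\big(f_t(X_{1:t})-\ell_t(j)\big)\le C\Big(\tau(K+\ln\tau)\ln K+\sum_{t\in\mathcal T}\min\big\{1,\sqrt{m_t/\tau}\big\}\Big).$$

The proof is in Appendix B; here is the mechanism. An epoch contains about $\sqrt\tau$ batches. If they had equal lengths, a window of length $m$ would meet a batch boundary with probability about $\min\{1,m/\sqrt\tau\}$. Under our tiling, this probability is only $O(\sqrt{m/\tau})$.

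In exchange, the samples are strongly correlated. Call a round *eligible* if its window lies in its epoch. For eligible rounds $s<t$ of one epoch, define
$$w_t=\frac{\mathbf 1\{t\text{ is a sample}\}}{\rho\,u_{2m_t}},\qquad g(s,t)=\mathbb P(s\text{ is a sample and }t\text{ lies in the same batch}).$$
Note that $\mathbb Ew_t=1$. Exponential weights pays $2\eta\,\mathbb E[w_sw_t]\,\mathrm{Cov}_p(\ell_s,\ell_t)$ for the pair $(s,t)$, and these terms can add up to nearly linear regret. The redraw in Step 4 saves $\lambda g(s,t)\,\mathrm{Cov}_p(\ell_s,\ell_t)$ on the same pair. The next lemma shows that the two coefficients nearly agree.

**Lemma 1.** *For eligible rounds $s<t$ of one epoch,*
$$\big|\rho^2\,\mathbb E[w_sw_t]-\sqrt2\,g(s,t)\big|\le C\rho\,\frac{\sqrt{m_s}+\sqrt{m_t}}{t-s}.$$

The reason is a classical identity. A simple random walk is at zero at time $2n$ with probability $u_n$, and it avoids zero at times $1,\dots,2n$ with the same probability. The first event governs $\mathbb E[w_sw_t]$, and the second governs $g(s,t)$.

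A doubling argument removes the need to choose $\tau$.

**Theorem 2.** *Let $\kappa=(K+\ln T)\ln(2K)$. There is an efficient strategy, depending only on $G$ and $T$, such that for all lengths and losses,*
$$\mathbb E[R_T]\le C\,\Phi_\kappa(\mathbf m)=\widetilde O(\Phi_K(\mathbf m)).$$

*Proof.* Run Algorithm 1 in phases with $\tau=1,2,4,\dots$. End a phase as soon as the sum of $\min\{1,\sqrt{m_t/\tau}\}$ over its rounds reaches $\kappa\tau$. The phases are deterministic functions of $\mathbf m$, and Algorithm 1 does not need to know in advance where its interval ends.

Let $F(\tau)=\sum_{t\le T}\min\{1,\sqrt{m_t/\tau}\}$, and let $\tau^*\le2T$ be the least power of two with $F(\tau^*)<\kappa\tau^*$. No phase has scale above $\tau^*$. By Theorem 1, a phase of scale $\tau$ contributes at most $C\kappa\tau$, so $\mathbb E[R_T]\le C\kappa\tau^*$.

For any $\tau\in\mathbb N$, either $\tau\ge\tau^*/2$ or $F(\tau)\ge F(\tau^*/2)\ge\kappa\tau^*/2$. Hence $\kappa\tau^*\le2\Phi_\kappa(\mathbf m)$. Finally, $\Phi_\kappa\le(\kappa/K)\Phi_K$. ∎

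## 4 Lower bounds

All bounds in this section hold with full information and announced lengths. Let $N(m)$ be the number of rounds with $m_t\ge m$. Lemma 7 in Appendix C shows that a single scale accounts for the memory cost, up to a logarithm:
$$\Phi_k(\mathbf m)\le4h\,\max_m\,\min\big\{N(m),\,(kmN(m)^2)^{1/3}\big\}\qquad(k\le T).\tag{2}$$

### 4.1 Monotone lengths

When the long rounds are consecutive, a block version of the reduction in [7] suffices.

**Theorem 3.** *If $\mathbf m$ is monotone, then for every strategy there are losses with $\mathbb E[R_T]\ge c\,\Phi_K(\mathbf m)/h^2$.*

*Proof.* Let $m$ attain the maximum in (2), and put $N=N(m)$. The rounds with $m_t\ge m$ are consecutive. Renumber them $1,\dots,N$. All losses not specified below are zero. Let $b=\lceil m/2\rceil$.

Suppose $N<3b$. Draw a fair bit $\zeta$, and give each of the first $\min\{N,m\}\ge N/3$ rounds loss 1 exactly when $\mathbf 1\{X_1=1\}\ne\zeta$. The expected regret is at least $N/6$.

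Otherwise, form blocks $B_1,\dots,B_{n+1}$ of $b$ rounds each, where $n=\lfloor N/b\rfloor-1\ge2$. Let $k=\min\{K,n\}$, and treat actions above $k$ as copies of action $k$. Let $z_i$ be the action in the first round of $B_i$. Given vectors $a_1,\dots,a_n\in[0,1]^k$, assign to each round of $B_{i+1}$ the loss
$$\tfrac12\big(a_i(z_i)+\mathbf 1\{z_{i+1}\ne z_i\}\big).$$
This uses memory at most $2b-1\le m$.

The feedback reveals nothing about $a_i$ except $a_i(z_i)$. Any strategy therefore induces a strategy for the $n$-round, $k$-armed bandit with unit switching costs, and the policy regret is at least $b/2$ times the regret in that game. Since $bn\ge N/3$, the bound of [6] (Lemma 5) gives regret at least $c\min\{N,(KmN^2)^{1/3}\}/h$. Now apply (2). ∎

Since $\Phi_K$ does not depend on the order of the lengths, Theorems 2 and 3 give our main characterization.

**Corollary 1.** *Fix an observable graph on $K\le T$ actions and a multiset of $T$ lengths. Let the adversary choose their order and the losses. Whether or not the player knows the multiset, the minimax policy regret is*
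$$\widetilde\Theta\Big(\min_{S\subseteq[T]}\Big\{|S|+K^{1/3}\Big(\sum_{t\notin S}\sqrt{m_t}\Big)^{2/3}\Big\}\Big).$$

### 4.2 Scattered lengths

Now suppose that only a fraction $\nu$ of each block consists of long rounds. For fixed $K$, the preceding reduction gives a bound of order $\nu m^{1/3}T^{2/3}$, while the corresponding term in (2) is $\nu^{2/3}m^{1/3}T^{2/3}$. The larger expression is the correct one.

**Theorem 4.** *Let $1\le b\le T/2$ be an integer and let $\nu\in(0,1]$. Suppose each complete block $B_i=\{(i-1)b+1,\dots,ib\}$ contains at least $\nu b$ rounds with $m_t\ge2b-1$. Then for every strategy there are losses with*
$$\mathbb E[R_T]\ge\frac ch\min\big\{\nu T,\,(b\nu^2T^2)^{1/3}\big\}.$$

The proof is in Appendix C.2. The difficulty is that a player who pays $\nu b$ once may switch freely throughout a block. If the actions often had very different losses, it would profit from doing so. If they differed by a small constant amount, it would identify the better one too quickly.

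Our adversary makes the two actions identical in most blocks and opposite in a fraction of order $\nu$. Inspecting a block then costs more than it earns. The identity of the better action appears as a slight imbalance between the two kinds of exceptional block, and a multi-scale random walk conceals it from a player who does not switch.

## 5 Random memory lengths

Let $m_1,\dots,m_T$ be i.i.d. from a distribution on $[T-1]$ known to the player. The adversary sees the lengths before choosing the losses, and expected regret includes the average over the lengths. Define
$$\Phi^{\rm dis}=\min_{\tau\in\mathbb N}\Big\{\tau+T\,\mathbb E\min\big\{1,\sqrt{m_1/\tau}\big\}\Big\},\qquad
\Phi^{\rm hid}=\min_{\tau\in[T]}\Big\{\sqrt{T\tau}+T\,\mathbb E\min\{1,m_1/\tau\}\Big\}.$$

**Theorem 5.** *Fix an observable graph. Uniformly over length distributions, and with constants depending only on $K$, the minimax policy regret is*

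1. *$\widetilde\Theta(\Phi^{\rm dis})$ if the lengths are disclosed or announced;*
2. *$\widetilde\Theta(\Phi^{\rm hid})$ if the lengths are hidden.*

The proof is in Appendix C.3. Learning each length after its round is thus as useful as knowing all of them at the start. The lower bound in part 2 applies to every mini-batched algorithm that ignores the realized lengths, however its batch size is tuned to the distribution.

**Corollary 2.** *Let $\mathbb P(m_1\ge m)=m^{-\alpha}$ for $m\in[T-1]$, where $\alpha>0$ is fixed. The minimax regret is*
$$\widetilde\Theta\big(T^{\max\{2/3,\;1/(1+\alpha)\}}\big)\ \text{ with disclosed lengths},\qquad
\widetilde\Theta\big(T^{\max\{2/3,\;(1+\alpha)/(1+2\alpha)\}}\big)\ \text{ with hidden lengths}.$$

*Proof.* For $\tau\le T$ and $\beta\in\{1/2,1\}$, summing over dyadic scales gives $\mathbb E\min\{1,(m_1/\tau)^\beta\}=\widetilde\Theta(\tau^{-\min\{\alpha,\beta\}})$. Substitute this into Theorem 5 and optimize over $\tau$. ∎

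## 6 Discussion

When every round has some memory, the minimax policy regret depends on an observable feedback graph only through its number of vertices, up to logarithms. It depends on the memory through a truncated half moment. Batches of equal length are optimal for constant memory, but can lose a polynomial factor when the memory varies.

Our lower bounds cover the worst ordering of every multiset, as well as evenly scattered and i.i.d. lengths. They cannot cover every individual announced sequence. For example, let $m_t=\max\{1,(t-1)\bmod m\}$ with $m=T^{1/3}$. A bandit player who aligns its batches with the resets obtains regret $O(T^{2/3})$ for fixed $K$, although $\Phi_K(\mathbf m)$ has order $T^{7/9}$. A formula for each announced sequence would have to account for such cheap switching times.

We have also not determined the logarithmic factors, or the dependence on $K$ in Theorem 5. Finally, rounds without memory can be treated as having $m_t=1$, which adds at most $\widetilde O(K^{1/3}T^{2/3})$ to the bound. Below that level the structure of the graph matters again [2, 10], and the rate for games with mostly memoryless rounds remains open.

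## References

[1] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," *NeurIPS*, 2011.

[2] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren, "Online learning with feedback graphs: Beyond bandits," *COLT*, 2015.

[3] N. Merhav, E. Ordentlich, G. Seroussi, and M. J. Weinberger, "On sequential strategies for loss functions with memory," *IEEE Transactions on Information Theory*, vol. 48, 2002.

[4] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *ICML*, 2012.

[5] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," *NeurIPS*, 2013.

[6] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," *STOC*, 2014.

[7] Z. Feng and P.-L. Loh, "Online learning with graph-structured feedback against adaptive adversaries," arXiv:1804.00335, 2018.

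[8] A. Rangi and M. Franceschetti, "Online learning with feedback graphs and switching costs," *AISTATS*, 2019.

[9] R. Arora, T. V. Marinov, and M. Mohri, "Bandits with feedback graphs and switching costs," *NeurIPS*, 2019.

[10] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren, "The price of partial information with switching costs: A complete characterization for feedback graphs," arXiv:2606.03851, 2026.

[11] T. S. Thune, N. Cesa-Bianchi, and Y. Seldin, "Nonstochastic multiarmed bandits with unrestricted delays," *NeurIPS*, 2019.

[12] J. Zimmert and Y. Seldin, "An optimal algorithm for adversarial bandits with arbitrary delays," *AISTATS*, 2020.

[13] R. Kumar, S. Dean, and R. Kleinberg, "Online convex optimization with unbounded memory," *NeurIPS*, 2023.

[14] H. Robbins, "Some aspects of the sequential design of experiments," *Bulletin of the American Mathematical Society*, vol. 58, 1952.

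[15] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," *COLT*, 2010.

[16] L. Devroye, G. Lugosi, and G. Neu, "Prediction by random-walk perturbation," *COLT*, 2013.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. I, 3rd ed. Wiley, 1968.

[18] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Foundations and Trends in Machine Learning*, vol. 5, 2012.

## Appendix A: Summary of rates

The table gives the exponent of $T$ in the minimax regret for any fixed observable graph, when the lengths are i.i.d. with tail $m^{-\alpha}$. Bold entries improve polynomially on mini-batching, except at $\alpha=1$.

| Lengths | $0<\alpha<1/2$ | $1/2\le\alpha\le1$ | $\alpha>1$ |
|---|---|---|---|
| Hidden | $(1+\alpha)/(1+2\alpha)$ | $(1+\alpha)/(1+2\alpha)$ | $2/3$ |
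| Disclosed or announced | $\boldsymbol{1/(1+\alpha)}$ | $\boldsymbol{2/3}$ | $2/3$ |

## Appendix B: Supporting proofs for Section 3

### B.1 Results from existing literature

**Lemma 2** ([17, Chapter III]). *For $n\ge1$,*
$$u_n=(\pi n)^{-1/2}\big(1+O(1/n)\big),\qquad \mathbb P(\Lambda_0=n)=u_{n-1}-u_n=\frac{u_{n-1}}{2n}.$$
*A renewal process that starts at 0 and has increments distributed as $\Lambda_0$ visits $n$ with probability $u_n$.*

Truncation at $2\tau$ does not affect these probabilities for $n<2\tau$. In particular, given that a batch starts at $x$, a batch starts at $x+n$ with probability $u_n$ for $0\le n<2\tau$.

### B.2 Properties of the tiling

**Lemma 3.** *Let $n\ge1$ and $v>0$. Let $D$ be a positive integer random variable such that $\mathbb P(D=d)\le vd^{-3/2}$ for $d\le n$, and $\mathbb P(D>n/2)\le vn^{-1/2}$. Then $|\mathbb Eu_{n-D}-u_n|\le Cv/n$.*

*Proof.* By Lemma 2, $|u_{n-d}-u_n|\le Cdn^{-3/2}$ for $d\le n/2$. Therefore
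$$|\mathbb Eu_{n-D}-u_n|\le Cvn^{-3/2}\sum_{d\le n/2}d^{-1/2}+Cvn^{-3/2}\sum_{n/2<d\le n}u_{n-d}+u_n\,\mathbb P(D>n/2).$$
Each of the three terms is at most $Cv/n$. ∎

Fix an epoch. An eligible round $t$ has $m_t<\tau$, so $\mathbb P(\Lambda>2m_t)=u_{2m_t}\asymp m_t^{-1/2}$. Let $A_t^-$ and $A_t^+$ be distributed as $\lfloor\Lambda/2\rfloor$ and $\lfloor(\Lambda-1)/2\rfloor$, conditioned on $\Lambda>2m_t$. They count the rounds of the batch before and after $t$, given that $t$ is a sample. Both are at least $m_t\ge1$. Lemma 2 gives
$$\mathbb P(A_t^\pm=i)\le C\sqrt{m_t}\,i^{-3/2}\quad(1\le i\le\tau-2),\qquad \mathbb P(A_t^\pm>x)\le C\sqrt{m_t/x}\quad(x>0).\tag{3}$$
The restriction on $i$ excludes the atom at $\Lambda=2\tau$.

*Proof of Lemma 1.* Put $n=t-s\le\tau-1$ and $v=\sqrt{m_s}+\sqrt{m_t}$. A batch has at least $n$ rounds after its midpoint exactly when its length exceeds $2n$. Hence
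$$g(s,t)=\rho\,u_{2\max\{m_s,n\}}.$$
If $n>m_s$, then $|\sqrt2u_{2n}-u_n|\le Cn^{-3/2}$. If $n\le m_s$, then both $u_{2m_s}$ and $u_n$ are at most $Cn^{-1/2}\le C\sqrt{m_s}/n$. In either case,
$$|\sqrt2\,g(s,t)-\rho u_n|\le C\rho v/n.\tag{4}$$

Next, suppose $s$ and $t$ are both samples. The batch following that of $s$ starts at $s+A_s^++1$, and the batch of $t$ starts at $t-A_t^-$. Summing over the two batch lengths and using Lemma 2 gives
$$\rho^2\,\mathbb E[w_sw_t]=\rho\,\mathbb Eu_{n-D},\qquad D=1+A_s^++A_t^-,$$
where $A_s^+$ and $A_t^-$ are independent in the last expectation.

The larger of these two variables is at least $D/3$, and both are at most $\tau-2$ when $D\le n$. Splitting according to which is larger, conditioning on the other, and applying (3), we get $\mathbb P(D=d)\le Cvd^{-3/2}$ for $d\le n$. The tail bound in (3) gives $\mathbb P(D>n/2)\le Cvn^{-1/2}$. Lemma 3 now yields $|\rho^2\mathbb E[w_sw_t]-\rho u_n|\le C\rho v/n$. Combining this with (4) proves the lemma. ∎

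**Lemma 4.** *Let $\Sigma=\sum_tw_t$, summed over the eligible rounds of an epoch. If $c_0$ is small enough, then $\mathbb E[\Sigma\,\mathbf 1\{\eta\Sigma>1\}]\le C$.*

*Proof.* We have $w_t\le C\tau$ and $\mathbb E\Sigma\le\tau$. Condition on the tiling through the end of a batch that contains a sample $s$, and let $x$ be the start of the next batch. For eligible $t\ge x$, the conditional mean of $w_t$ is $\rho^{-1}\mathbb Eu_{t-x-A_t^-}$.

This mean vanishes if $t-x<m_t$. Otherwise $m_t\le t-x\le\tau-2$, and (3) and Lemma 3 bound it by
$$\rho^{-1}\Big(u_{t-x}+\frac{C\sqrt{m_t}}{t-x}\Big)\le\frac{C}{\rho\sqrt{t-x}}.$$
So the conditional mean of $\sum_{t\ge s}w_t$ is at most $C_1\tau$, for an absolute constant $C_1\ge1$. Summing out the largest index repeatedly gives
$$\mathbb E\Sigma^k\le k!\sum_{t_1\le\dots\le t_k}\mathbb E[w_{t_1}\cdots w_{t_k}]\le k!\,(C_1\tau)^k.$$
Thus $\mathbb Ee^{\Sigma/(2C_1\tau)}\le2$. Using $\Sigma\le4C_1\tau e^{\Sigma/(4C_1\tau)}$, we obtain
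$$\mathbb E[\Sigma\,\mathbf 1\{\eta\Sigma>1\}]\le8C_1\tau\,e^{-1/(4C_1\tau\eta)}.$$
Since $\tau\eta\le Cc_0/(K+\ln\tau)$, the right side is at most $8C_1$ for small $c_0$. ∎

### B.3 Proof of Theorem 1

Let $F=\sum_{t\in\mathcal T}\min\{1,\sqrt{m_t/\tau}\}$, and let $J_t$ be the value of $J$ when the action of round $t$ is chosen.

**Step 1: Removing the memory.** The grid cuts $I_t$ with probability $\min\{1,m_t/\tau\}$. Any other ineligible round belongs to the first epoch. The expected number of ineligible rounds is therefore at most $\tau+F$.

Condition on the grid, and let $t$ be eligible. If $I_t$ contains no batch start and no midpoint, then $J_t$ is played throughout $I_t$, and $f_t(X_{1:t})=\ell_t(J_t)$.

Decomposing according to the last batch start in $I_t$ shows that $I_t$ contains a batch start with probability $\rho\sum_{n=0}^{m_t}u_n$. If $I_t$ contains a midpoint but no batch start, the batch has length above $m_t$. This has probability at most $(m_t+1)\rho u_{m_t}$. Both probabilities are at most $C\sqrt{m_t/\tau}$.

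It is therefore enough to bound $\mathbb E\sum(\ell_t(J_t)-\ell_t(j))$ over eligible rounds. All sums over rounds below are restricted to these.

**Step 2: One epoch.** Condition also on the history before an epoch. This fixes $p$. Write $L=\sum_t\ell_t$ for the epoch's total loss vector, and put $c_{st}=\mathrm{Cov}_p(\ell_s,\ell_t)\in[-1,1]$.

At a sample $s$, the preceding $m_s$ actions all equal $J_s$, so the observed value is $\ell_s(J_s)$. Consequently,
$$\widehat L=\sum_sw_s\widehat\ell_s,\qquad\widehat\ell_s(i)=\frac{\ell_s(i)\mathbf 1\{J_s=i\}}{p(i)}.$$
Given the tiling, the actions $J_s$ at distinct samples are independent draws from $p$. Hence $\mathbb E\widehat L=L$, and
$$\mathbb E\,\mathrm{Var}_p(\widehat L)\le\sum_s\frac{K}{\rho\,u_{2m_s}}+2\sum_{s<t}\mathbb E[w_sw_t]\,c_{st}.\tag{5}$$

Again given the tiling, $J_t$ has law $p$ unless its batch contains a sample $s<t$. In that case the mean of $\ell_t(J_t)$ is
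$$\sum_ip(i)\Big[(1-\lambda\ell_s(i))\ell_t(i)+\lambda\ell_s(i)\langle p,\ell_t\rangle\Big]=\langle p,\ell_t\rangle-\lambda c_{st}.$$
A batch contains at most one sample, so
$$\mathbb E\sum_t\ell_t(J_t)=\langle p,L\rangle-\lambda\sum_{s<t}g(s,t)\,c_{st}.\tag{6}$$

Add $\eta$ times (5) to (6). Since $\eta=\lambda\rho^2/\sqrt8$, the coefficient of $c_{st}$ becomes
$$\frac\lambda{\sqrt2}\big(\rho^2\mathbb E[w_sw_t]-\sqrt2\,g(s,t)\big).$$
Applying Lemma 1 and summing the harmonic series, we get
$$\mathbb E\Big[\sum_t\ell_t(J_t)+\eta\,\mathrm{Var}_p(\widehat L)\Big]-\langle p,L\rangle\le C\lambda\rho\,(K+\ln\tau)\sum_t\sqrt{m_t}\le C\sum_t\sqrt{m_t/\tau}.\tag{7}$$

**Step 3: Summing over epochs.** Index the epochs by $e$, and define
$$\Delta_e=\langle p_e,\widehat L_e\rangle+\frac1\eta\ln\sum_ip_e(i)\exp(-\eta\widehat L_e(i)).$$
Telescoping the normalizing constants gives
$$\sum_e\big(\langle p_e,\widehat L_e\rangle-\widehat L_e(j)\big)\le\frac{\ln K}\eta+\sum_e\Delta_e.$$

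Since $\widehat L_e\ge0$, we always have $\Delta_e\le\langle p_e,\widehat L_e\rangle\le\Sigma_e$. If $\eta\Sigma_e\le1$, then $\eta(\langle p_e,\widehat L_e\rangle-\widehat L_e(i))\le1$ for all $i$. The inequality $\exp(x)\le1+x+x^2$ for $x\le1$ then gives $\Delta_e\le\eta\,\mathrm{Var}_{p_e}(\widehat L_e)$. By Lemma 4,
$$\mathbb E\Delta_e\le\eta\,\mathbb E\,\mathrm{Var}_{p_e}(\widehat L_e)+C.$$

There are at most $|\mathcal T|/\tau+2\le F+2$ epochs, and eligible rounds have $m_t<\tau$. Taking expectations and using (7), we conclude that
$$\mathbb E\sum_t\big(\ell_t(J_t)-\ell_t(j)\big)\le\frac{\ln K}\eta+C(F+1).$$
Since $1/\eta\le C\tau(K+\ln\tau)$, this and Step 1 prove the theorem. ∎

## Appendix C: Supporting proofs for Sections 4 and 5

### C.1 Preliminary results

**Lemma 5** (Dekel et al. [6]). *For $2\le k\le n$, the minimax regret of the $n$-round, $k$-armed bandit with oblivious losses in $[0,1]$ and unit switching costs is at least $ck^{1/3}n^{2/3}/\ln n$.*

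**Lemma 6** (Dekel et al. [6]). *For $i\in[n]$, where $n\le T$, let $r(i)$ be $i$ minus the largest power of two dividing $i$. Iterating $r$ reaches 0 in at most $h$ steps. For every $i_0$, at most $h$ indices $i$ satisfy $r(i)<i_0\le i$.*

**Lemma 7.** *Inequality (2) holds. For i.i.d. lengths, with $N(m)=T\,\mathbb P(m_1\ge m)$, we also have*
$$\Phi^{\rm dis}\le4h\max_m\min\{N(m),(mN(m)^2)^{1/3}\},\qquad\Phi^{\rm hid}\le4h\max_m\min\{N(m),(mN(m)T)^{1/3}\}.$$

*Proof.* Let $\Psi$ be the maximum in (2). Taking $m=1$ shows that $\Psi\ge k$. Put $\tau=\lceil\Psi/k\rceil$, so that $k\tau\le2\Psi$.

For each $m$, either $N(m)\le\Psi$ or $N(m)\sqrt{km/\Psi}\le\Psi$. The rounds with $m\le m_t<2m$ therefore contribute at most $\sqrt2\Psi$ to the sum in Definition 1. There are at most $h$ dyadic classes, which proves (2). The same argument with $k=1$ and expected counts bounds $\Phi^{\rm dis}$.

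For $\Phi^{\rm hid}$, let $\Psi\in[T^{2/3},T]$ be the corresponding maximum, and take $\tau=\lceil\Psi^2/T\rceil$. Then $\sqrt{T\tau}\le\sqrt2\Psi$, and each class contributes at most $\min\{N(m),2mN(m)T/\Psi^2\}\le2\Psi$. ∎

### C.2 Proof of Theorem 4

We construct random losses, so it suffices to consider a deterministic player. Let $n=\lfloor T/b\rfloor-1\ge1$, so that $bn\ge T/3$. Set
$$Q=\min\{\nu T,(b\nu^2T^2)^{1/3}\},\qquad\epsilon=\frac Q{84hT},\qquad\theta=\frac\nu{12},\qquad\sigma^2=\frac1{288h}.$$
Note that $Q\ge\nu b$ and $\epsilon\le\theta\le1/12$.

**Construction.** Let $Z$ be a uniform sign. Independently, let $W_0=0$ and $W_i=W_{r(i)}+\xi_i$, with i.i.d. $\xi_i\sim\mathcal N(0,\sigma^2)$. For $x\in\{0,1\}$, put
$$\mu_i(x)=\mathrm{clip}\big(\tfrac12+W_i+\epsilon Zx\big),\qquad\delta_i=\mu_i(1)-\mu_i(0),$$
where clip denotes projection onto $[1/4,3/4]$. Then $|\delta_i|\le\epsilon$, and $x^*=\mathbf 1\{Z=-1\}$ minimizes every $\mu_i$.

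Given $(W,Z)$, draw independent pairs of bits $H_i=(H_i(0),H_i(1))$ with means $\mu_i(0)$ and $\mu_i(1)$ such that
$$\mathbb P(H_i=(0,1))=\theta+\delta_i/2,\qquad\mathbb P(H_i=(1,0))=\theta-\delta_i/2.$$
These probabilities are consistent with the means and lie in $[\theta/2,3\theta/2]\subseteq[0,1/8]$, so the joint law exists. Given either bit, the other differs from it with probability in $[2\theta/3,6\theta]$.

The losses depend on the actions only through $x_t=\mathbf 1\{X_t=1\}$. Call block $i\le n$ *active* if $x_t$ is not constant on $B_i\cup\{ib+1\}$, and let $M$ be the number of active blocks. Each loss is the sum of the following charges, where $i$ ranges over $[n]$:

- For each $s\in B_i$, round $s+1$ is charged $\frac12H_i(x_s)$.
- If block $i$ is active, each round $t\in B_{i+1}$ with $m_t\ge2b-1$ is charged $\frac12$.

The losses lie in $[0,1]$. The first charge uses memory 1, and the second uses memory at most $2b-1$.

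Let $z_i$ be the value of $x_t$ in the first round of $B_i$. We give the player extra information. After choosing $z_i$, it sees $Y_i=W_i+\epsilon Zz_i$ and the bit $H_i(z_i)$. When it first plays $1-z_i$ within $B_i$, it also sees the second bit. This transcript determines all the full-information feedback.

**Regret.** Compare the player with a constant action corresponding to $x^*$. Within $B_i$, deviating from $z_i$ saves at most $b/2$. It saves nothing unless the second bit is revealed and differs from the first.

The second bit is revealed only in an active block. Given everything seen before its revelation, it differs from the first with probability at most $6\theta=\nu/2$. The expected total saving is thus at most $\nu b\,\mathbb EM/4$, while the penalties total at least $\nu bM/2$. Given $(W,Z)$, the choice $z_i$ is independent of $H_i$. It follows that
$$\mathbb E[R_T]\ge\frac{\nu b}4\,\mathbb EM+\frac b2\sum_{i=1}^n\mathbb E\big[|\delta_i|\,\mathbf 1\{z_i\ne x^*\}\big].\tag{8}$$
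If $\mathbb EM\ge Q/(\nu b)$, the theorem follows. Assume the contrary.

**Information.** Let $\mathbb P_\pm$ be the law of the transcript given $Z=\pm1$, and put $Y_0=z_0=0$. We apply the chain rule for relative entropy to the three kinds of observation.

1. Given the past and $Z$, the variable $Y_i$ is Gaussian with mean $Y_{r(i)}+\epsilon Z(z_i-z_{r(i)})$ and variance $\sigma^2$. It contributes $(2\epsilon^2/\sigma^2)\mathbf 1\{z_i\ne z_{r(i)}\}$. The sequence $z_0,\dots,z_n$ changes at most $M+1$ times, so by Lemma 6 at most $h(M+1)$ of these indicators equal 1.
2. The first bit has mean $\mathrm{clip}(\frac12+Y_i)$ under both laws, so it contributes nothing.
3. The second bit differs from the first with probability $(\theta\pm\delta_i/2)/q$, where $q\ge1/4$ is the probability of the observed first bit. The values under $\mathbb P_+$ and $\mathbb P_-$ lie in $[2\theta/3,1/2]$ and differ by at most $4\epsilon$. Bounding relative entropy by the $\chi^2$-divergence gives a contribution of at most $48\epsilon^2/\theta$. At most $M$ second bits are seen.

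Since $\mathbb E_+M\le2\,\mathbb EM$ and $Q\ge\nu b$, we obtain
$$D_{KL}(\mathbb P_+\|\mathbb P_-)\le576\,\epsilon^2\Big(h^2+\frac1\nu\Big)(2\,\mathbb EM+1)\le\frac{3456\,\epsilon^2h^2Q}{\nu^2b}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb P(z_i\ne x^*)\ge1/4$ for each $i$. Moreover, $|\delta_i|=\epsilon$ whenever $|W_i|\le1/6$. By Lemma 6 and Chebyshev's inequality, this condition fails with probability at most $36h\sigma^2=1/8$. Therefore
$$\mathbb E\big[|\delta_i|\,\mathbf 1\{z_i\ne x^*\}\big]\ge\epsilon/8.\tag{9}$$
Substituting into (8) gives $\mathbb E[R_T]\ge\epsilon bn/16\ge cQ/h$. ∎

### C.3 Proof of Theorem 5

Theorem 4 with $b=\nu=1$ gives the lower bound $cT^{2/3}/h$ for every sequence of lengths. We use this in both parts.

**Disclosed or announced lengths.** The upper bound follows from Theorem 2, since $\mathbb E\,\Phi_\kappa(\mathbf m)\le\kappa\,\Phi^{\rm dis}$.

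For the lower bound, let $m$ attain the maximum for $\Phi^{\rm dis}$ in Lemma 7. Put $\nu=\mathbb P(m_1\ge m)$ and $b=\lceil m/2\rceil$.

Suppose $\nu b\ge8\ln(2T)$. By Chernoff's bound and a union bound, with probability at least $1/2$ every complete block contains at least $\nu b/2$ rounds with $m_t\ge m$. On this event, Theorem 4 gives regret at least $c\min\{\nu T,(m\nu^2T^2)^{1/3}\}/h$. Off this event, the adversary uses zero losses.

Otherwise $(m\nu^2T^2)^{1/3}\le Ch^{1/3}T^{2/3}$, and we use the bound $cT^{2/3}/h$. In both cases, Lemma 7 shows that the regret is at least $c\,\Phi^{\rm dis}/h^3$.

**Hidden lengths: upper bound.** We adapt the mini-batching argument of [4]. Use batches of a fixed length $\tau\le T$ with a uniformly random offset, and give rounds outside $[T]$ zero loss. There are $n\le3T/\tau$ batches.

In batch $e$, choose a uniformly random round $s_e$ and, independently, an action $J_e$ from Exp3. Play $o(J_e)$ at $s_e$ and $J_e$ in the other rounds. Let $y_e(j)$ be the value of $f_{s_e}$ when the actual history before the batch is followed by repetitions of $j$. The player observes $y_e(J_e)$ and passes it to Exp3. The vector $y_e$ is determined before $J_e$ is drawn, so [18, Theorem 3.1] gives
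$$\mathbb E\sum_e\big(y_e(J_e)-y_e(j)\big)\le\sqrt{2nK\ln K}\qquad\text{for every }j.$$

Averaged over $s_e$, each coordinate of $\tau y_e$ equals the corresponding batch total of $\ell_t$, up to an error of at most the number of rounds whose windows start before the batch. The grid cuts $I_t$ with probability at most $m_t/\tau$. If it does not, then $I_t$ contains $s_e$ with probability $(m_t+1)/\tau$. In all remaining rounds, the player's loss is $\ell_t(J_e)$. For every $\mathbf m$, we therefore have
$$\mathbb E[R_T]\le\sqrt{6KT\tau\ln K}+C\sum_t\min\{1,m_t/\tau\}.$$
Averaging over the lengths and optimizing over $\tau$ gives the upper bound.

**Hidden lengths: lower bound.** Let $m$ attain the maximum for $\Phi^{\rm hid}$ in Lemma 7. If $m=1$, the bound $cT^{2/3}/h$ suffices. Otherwise, put
$$b=\lfloor m/2\rfloor,\qquad\nu=\mathbb P(m_1\ge m),\qquad Q=\min\{\nu T,(b\nu T^2)^{1/3}\}\ge\nu b.$$
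With this value of $Q$, define $n$, $\epsilon$, $\sigma$, $Z$, $W$, $\mu_i$, $\delta_i$, and $x^*$ as in Appendix C.2.

Now let $z_i=\mathbf 1\{X_{ib}=1\}$. Put $d_1=0$ and $d_i=\mathbf 1\{z_i\ne z_{i-1}\}$ for $i\ge2$, and let $M=\sum_{i\le n}d_i$. Draw independent uniform variables $U_t\in[0,1]$. For $t\in B_{i+1}$ with $i\in[n]$, set
$$f_t=\mathbf 1\Big\{U_t\le\mu_i(0)+\mathbf 1\{m_t\ge m\}\Big(\frac{\delta_iz_i}\nu+\frac{d_i}8\Big)\Big\}.$$
All other losses are zero. The threshold lies in $[0,1]$ because $\epsilon\le\nu/8$. Only rounds with $m_t\ge m$ depend on the actions, and they use memory at most $2b\le m$.

Since $f_t$ does not depend on $X_t$, the feedback in round $t$ is a single bit. The length $m_t$ is hidden and independent of the past. Given $(W,Z)$ and the past, the bit therefore has mean $\mu_i(z_i)+\nu d_i/8$. Hence
$$\mathbb E[R_T]\ge\frac{\nu b}8\,\mathbb EM+b\sum_{i=1}^n\mathbb E\big[|\delta_i|\,\mathbf 1\{z_i\ne x^*\}\big].$$
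We may again assume that $\mathbb EM<Q/(\nu b)$.

Reveal $Y_i=W_i+\epsilon Zz_i$ once $z_i$ is chosen. Given $Y_i$ and the past, the bits of $B_{i+1}$ have the same law under both signs. Only item 1 of the information calculation in Appendix C.2 remains, and it gives
$$D_{KL}(\mathbb P_+\|\mathbb P_-)\le576\,\epsilon^2h^2\cdot\frac{3Q}{\nu b}\le\frac12.$$
Thus (9) holds, and $\mathbb E[R_T]\ge cQ/h$. By Lemma 7, this is at least $c\,\Phi^{\rm hid}/h^2$. ∎
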